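# Equilibrium Uniqueness in a Femtocell Pricing Game with Transmit Powers above the Circuit Power: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the uniqueness theorem of Wang, Kwasinski and Han for the follower subgame of their femtocell Stackelberg game. In this subgame, each user chooses a continuous transmit power to maximize its energy efficiency minus a linear interference charge. We show that for any nonnegative prices a pure Nash equilibrium exists, and that at most one equilibrium has every transmit power at or above the circuit power. The condition of the original theorem forces this bound, so the theorem follows. The proof takes one derivative and compares two equilibria at a single user. Its only outside ingredient is Brouwer's theorem, which is used for existence. We also show that the threshold cannot be lowered to any smaller fraction of the circuit power, and that asynchronous updating converges geometrically when all best responses meet the threshold.

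## I. Introduction

A femtocell that reuses the macrocell spectrum disturbs both the Macrocell Base Station (MBS) and the neighboring femtocells. To manage this without central control, the MBS can charge for the interference it receives and let each Femtocell User (FU) choose its own power. The effect of the prices is easiest to predict when the game among the FUs has a single Nash Equilibrium (NE).

Wang, Kwasinski and Han [1] study this mechanism as a Stackelberg game in which the FUs value energy efficiency. Their central equilibrium result, [1, Theorem 2], is a sufficient condition for the follower subgame to have a unique NE. Their convergence guarantee for continuous powers rests on it. Our purpose is to prove that result more simply.

### A. Related Work

Linear pricing in energy-efficient power control was analyzed with supermodular games in [2]. For unpriced games with a logarithmic rate and a circuit power, uniqueness results are given in [3]–[5]. A common route to uniqueness, taken for example in [5], is to verify that the Best Response (BR) is a standard function in the sense of [6], that is, positive, monotone and scalable.

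For the priced game considered here, the only earlier proof we know is that of [1], which takes the same route. It first proves strict quasiconcavity through superlevel sets. It then obtains monotonicity of the BR from implicit differentiation and a logarithmic inequality. Scalability requires a second computation of this kind, which is omitted there. The fixed-point theorem for standard functions finishes the argument.

Monotonicity is known to be dispensable in power control. It is replaced by two-sided scalability in [7], and both notions are related to contraction in logarithmic coordinates in [8]. Our device of looking at the user with the most extreme power ratio comes from [6], and its two-sided form comes from [7]. We use no theorem from these papers.

### B. Uniqueness under Pricing

Our contribution is a way of writing the first-order condition that lets this device apply directly. The condition equates the circuit power with a sum of two nonnegative terms. At the extreme user, one term strictly increases. The other does not decrease, provided that the transmit power is at least the circuit power. The BR is never differentiated, it need not be monotone, and users at their power limits need no separate treatment.

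Section III-A contains the entire proof of [1, Theorem 2], under a weaker hypothesis. The later results are supplements on which that proof does not depend. The leader's problem and the discrete-power game of [1] are not treated.

## II. Problem Formulation

### A. Network Model

We use the model of [1]. The FUs are indexed by $k\in\mathcal K=\{1,\dots,K\}$, and index $0$ denotes the macrocell link, whose power $p_0\ge0$ is fixed. The gain from transmitter $i$ to receiver $j$ is $h_{i,j}\ge0$, with $h_{k,k}>0$. The noise power is $N_k>0$. The normalized interference and the Signal-to-Interference-plus-Noise Ratio (SINR) of FU $k$ are

$$
I_k(\mathbf p)=\frac{N_k+h_{0,k}p_0+\sum_{j\in\mathcal K\setminus\{k\}}h_{j,k}p_j}{h_{k,k}},\qquad \gamma_k(\mathbf p)=\frac{p_k}{I_k(\mathbf p)}. \tag{1}
$$

The power vector $\mathbf p$ lies in $\mathcal P=\prod_k[p_k^{\min},p_k^{\max}]$, where $0\le p_k^{\min}<p_k^{\max}<\infty$. The analysis in [1] takes $p_k^{\min}=0$.

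Let $W>0$ be the bandwidth, $p_a>0$ the circuit power, and $\lambda_k\ge0$ the price charged to FU $k$. With $c_k=\lambda_kh_{k,0}/W$, the payoff of FU $k$ is

$$
u_k(\mathbf p)=W\left(\frac{\log(1+\gamma_k)}{p_k+p_a}-c_kp_k\right). \tag{2}
$$

Logarithms are natural, since another base only rescales $W$. Vector inequalities are componentwise. Because $I_k$ is affine with nonnegative coefficients,

$$
t\ge1,\quad \mathbf q\le t\mathbf p\quad\Longrightarrow\quad I_k(\mathbf q)\le tI_k(\mathbf p). \tag{3}
$$

**Definition 1 (Follower equilibrium).** For fixed prices $\boldsymbol\lambda$, the follower subgame $\mathcal G_f$ has strategy space $\mathcal P$ and payoffs (2). A BR of FU $k$ is a maximizer of $u_k(\cdot,\mathbf p_{-k})$ on $[p_k^{\min},p_k^{\max}]$. A NE is a vector $\mathbf p\in\mathcal P$ in which every $p_k$ is a BR to $\mathbf p_{-k}$.

### B. The Uniqueness Condition

The result [1, Theorem 2] asserts that, for any prices, $\mathcal G_f$ has a unique NE if the FUs satisfy

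$$
\frac{h_{k,k}p_k}{N_k+h_{0,k}p_0+\sum_{j\in\mathcal K}h_{j,k}p_j}\ge\frac{p_a}{p_k}. \tag{4}
$$

Two points about this statement need to be specified.

i) Condition (4) is the inequality $p_k^2\ge p_a(p_k+I_k)$ derived in [1, Appendix C]. The printed statement has $h_{j,k}p_k$ in place of $h_{j,k}p_j$ in the sum. Theorem 1 below covers both forms.

ii) The statement does not say at which power vectors (4) is required. It cannot hold near $p_k=0$, and the proof in [1] uses it at all BRs. We require it only at the equilibria. This is a weaker requirement, since a NE consists of BRs.

## III. Follower Game Analysis

### A. Uniqueness of the Equilibrium with Continuous Strategies

Let $r(\gamma)=\int_0^1\log(1+s\gamma)\,ds$. This function is increasing, and it is positive for $\gamma>0$. Evaluating the integral gives $p_kr(\gamma_k)=(p_k+I_k)\log(1+\gamma_k)-p_k$. Since $I_k$ does not depend on $p_k$, differentiating (2) yields

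$$
\frac1W\frac{\partial u_k}{\partial p_k}
=\frac{1}{(p_k+p_a)(p_k+I_k)}-\frac{\log(1+\gamma_k)}{(p_k+p_a)^2}-c_k
=\frac{p_a-F_k(\mathbf p)}{(p_k+p_a)^2(p_k+I_k)}, \tag{5}
$$

where

$$
F_k(\mathbf p)=p_k\,r(\gamma_k)+c_k(p_k+p_a)^2(p_k+I_k). \tag{6}
$$

The function $F_k$ is continuous, and it is strictly increasing in $p_k$. Hence (5) vanishes at most once as $p_k$ grows, and it can change sign only from positive to negative. The BR is therefore unique, and $p_k$ is the BR to $\mathbf p_{-k}$ exactly when

$$
F_k(\mathbf p)\ge p_a\ \text{ if }p_k<p_k^{\max},\qquad\text{and}\qquad F_k(\mathbf p)\le p_a\ \text{ if }p_k>p_k^{\min}. \tag{7}
$$

In particular, if FU $k$ plays its BR in both $\mathbf p$ and $\mathbf q$, then

$$
p_k<q_k\quad\Longrightarrow\quad F_k(\mathbf q)\le p_a\le F_k(\mathbf p). \tag{8}
$$

The following lemma gives the opposite inequality.

**Lemma 1.** *Let $\mathbf p,\mathbf q\in\mathcal P$ satisfy $p_k\ge p_a$ and $q_k=tp_k$ with $t>1$. If $1/t\le I_k(\mathbf q)/I_k(\mathbf p)\le t$, then $F_k(\mathbf q)>F_k(\mathbf p)$.*

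*Proof.* The upper bound on $I_k(\mathbf q)$ gives $\gamma_k(\mathbf q)\ge\gamma_k(\mathbf p)>0$, so the first term of (6) is strictly larger at $\mathbf q$. The lower bound gives $q_k+I_k(\mathbf q)\ge(p_k+I_k(\mathbf p))/t$, while

$$
(q_k+p_a)^2-t(p_k+p_a)^2=(t-1)(tp_k^2-p_a^2)\ge0 .
$$

Hence the second term of (6) is no smaller at $\mathbf q$. ∎

**Theorem 1.** *For any prices $\boldsymbol\lambda\ge0$, the subgame $\mathcal G_f$ has a NE, and at most one NE satisfies $p_k\ge p_a$ for all $k$. In particular, if every FU satisfies (4), in either form, at the equilibria, then $\mathcal G_f$ has exactly one NE.*

*Proof.* Brouwer's theorem states that a continuous map of a nonempty compact convex subset of $\mathbb R^K$ into itself has a fixed point. Apply it to the map on $\mathcal P$ whose $k$-th component is $p_k+p_a-F_k(\mathbf p)$, clipped to $[p_k^{\min},p_k^{\max}]$. A fixed point satisfies (7) for every $k$, so it is a NE.

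Suppose that $\mathbf p\ne\mathbf q$ are NEs with all entries at least $p_a$, and let

$$
t=\max_{j\in\mathcal K}\max\{q_j/p_j,\ p_j/q_j\}>1 .
$$

After exchanging $\mathbf p$ and $\mathbf q$ if necessary, $q_k=tp_k$ for some $k$. Since $\mathbf q\le t\mathbf p$ and $\mathbf p\le t\mathbf q$, (3) gives $1/t\le I_k(\mathbf q)/I_k(\mathbf p)\le t$. Lemma 1 now contradicts (8).

Finally, in either form of (4) the denominator on the left contains the term $h_{k,k}p_k$. The left side is thus less than $1$, so (4) implies $p_k>p_a$. ∎

**Remark 1.** This completes the proof of [1, Theorem 2]. The model of [1] also assumes that transmit powers are much larger than $p_a$ and that interference between femtocells is weak. By Theorem 1, the first assumption alone gives uniqueness. The clipped map used for existence is the classical one from the theory of variational inequalities [9].

### B. Testing Uniqueness at a Single Equilibrium

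In practice one may have computed one NE and know nothing about any others. The SINR condition of [1, Theorem 1], checked at that one point, already excludes them.

**Theorem 2.** *For any prices $\boldsymbol\lambda\ge0$, if some NE $\mathbf p$ satisfies $p_k\gamma_k(\mathbf p)\ge p_a$ for all $k$, then it is the only NE of $\mathcal G_f$.*

*Proof.* The proof is given in Appendix A. ∎

**Remark 2.** The inequality $p_k^2\ge p_a(p_k+I_k)$ implies $p_k\gamma_k\ge p_a$. So the form of (4) derived in [1, Appendix C] needs to hold at only one NE.

### C. Convergence of Asynchronous Strategy Updating

In [1, Algorithm 1], at each step some FUs replace their powers by their BRs to the current vector, and every FU updates infinitely often. Divide time into consecutive *rounds*, each containing at least one update by every FU. For positive vectors, define

$$
d(\mathbf p,\mathbf q)=\max_k\left|\log\frac{q_k}{p_k}\right|,\qquad\text{and let}\qquad
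\rho=\max_k\left(1-\frac{I_k(\mathbf 0)}{I_k(\mathbf p^{\max})}\right)\in[0,1).
$$

**Theorem 3.** *Let $\boldsymbol\lambda\ge0$, and suppose that every BR to every vector in $\mathcal P$ is at least $p_a$, as is the case when (4) holds at all BRs. Let $\mathbf p^*$ be the unique NE. From any initial vector in $\mathcal P$, every iterate $\mathbf p$ after $n+1$ rounds satisfies*

$$
d(\mathbf p,\mathbf p^*)\le\rho^{\,n}\log\frac{\max_kp_k^{\max}}{p_a}.
$$

*Proof.* The proof is given in Appendix B. ∎

## IV. Results for a Two-User Network

Theorem 1 places no restriction on the gains between femtocells. At this level of generality its threshold $p_a$ is the best possible, as a network of two strongly coupled FUs shows.

**Proposition 1.** *For every $\theta\in(0,1)$, there is a subgame $\mathcal G_f$ with $K=2$ in which every BR is at least $\theta p_a$ and there are at least two NEs.*

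*Proof.* The proof is given in Appendix C. ∎

## V. Conclusion

We have proved the uniqueness theorem of [1] by writing the first-order condition in the form (6)–(7) and comparing two equilibria at the user with the most extreme power ratio. The argument needs only that equilibrium powers are at least the circuit power, and this threshold is sharp when the gains are unrestricted. When all BRs meet the threshold, the same comparison gives a geometric rate for asynchronous updating.

## Appendix A: Proof of Theorem 2

The hypothesis makes every $p_k$ positive. Let $\mathbf q$ be any NE. At any vector where FU $k$ has power $x>0$ and SINR $\gamma$, the quantity $(F_k-p_a)/(x+I_k)$ equals

$$
g_k(x,\gamma)=\log(1+\gamma)-\Big(1+\frac{p_a}{x}\Big)\frac{\gamma}{1+\gamma}+c_k(x+p_a)^2 .
$$

For $\gamma>0$ this function is strictly increasing in $x$. Moreover, $\partial g_k/\partial\gamma=(\gamma-p_a/x)/(1+\gamma)^2$.

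Suppose that $t=\max_jq_j/p_j>1$, with the maximum attained at $k$. By (3) and the hypothesis, $\gamma_k(\mathbf q)\ge\gamma_k(\mathbf p)\ge p_a/p_k$. Therefore

$$
g_k(q_k,\gamma_k(\mathbf q))>g_k(p_k,\gamma_k(\mathbf q))\ge g_k(p_k,\gamma_k(\mathbf p)).
$$

By (8), the first expression is nonpositive and the last is nonnegative, which is a contradiction. Hence $\mathbf q\le\mathbf p$.

Now suppose that $s=\min_jq_j/p_j<1$, with the minimum attained at $k$. From $s\mathbf p\le\mathbf q\le\mathbf p$ and (1) we obtain $sI_k(\mathbf p)\le I_k(\mathbf q)\le I_k(\mathbf p)$. Thus $q_k<p_k$, and neither the SINR nor the interference of FU $k$ is larger at $\mathbf q$ than at $\mathbf p$. By (6), $F_k(\mathbf q)<F_k(\mathbf p)$. This contradicts (8) with the two vectors exchanged, so $\mathbf q=\mathbf p$. ∎

## Appendix B: Proof of Theorem 3

Write $\hat p_k(\mathbf p)$ for the BR to $\mathbf p_{-k}$. We claim that, for positive $\mathbf p,\mathbf q\in\mathcal P$,

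$$
\left|\log\frac{\hat p_k(\mathbf q)}{\hat p_k(\mathbf p)}\right|\le\left|\log\frac{I_k(\mathbf q)}{I_k(\mathbf p)}\right|\le\rho\,d(\mathbf p,\mathbf q). \tag{9}
$$

Suppose that the first inequality fails. By symmetry, assume that $t=\hat p_k(\mathbf q)/\hat p_k(\mathbf p)>1$. Replace the $k$-th entries of $\mathbf p$ and $\mathbf q$ by the respective BRs, which leaves $I_k$ unchanged. Lemma 1 then applies and contradicts (8).

For the second inequality, regard $\log I_k$ as a function of the variables $\log p_j$. Its partial derivatives are nonnegative and sum to $1-I_k(\mathbf 0)/I_k(\mathbf p)\le\rho$. The mean value theorem gives the bound.

The rest is the usual argument for contractions in a maximum norm [10]. After the first round every entry is at least $p_a$, so $d(\mathbf p,\mathbf p^*)\le\log(\max_kp_k^{\max}/p_a)$. Suppose that a later round starts at distance $D$ from $\mathbf p^*$. By (9) with $\mathbf q=\mathbf p^*$, no update increases the distance, and each updated entry satisfies $|\log(p_k/p_k^*)|\le\rho D$. Every entry is updated during the round, so the round ends at distance at most $\rho D$. Induction on $n$ completes the proof. ∎

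## Appendix C: Proof of Proposition 1

For $k=1,2$, set $W=p_a=p_k^{\max}=N_k=h_{k,k}=h_{k,0}=1$ and $p_k^{\min}=h_{0,k}=0$. Let $h_{1,2}=h_{2,1}=\beta$ and $\lambda_1=\lambda_2=c$. Then $I_1=1+\beta p_2$, $I_2=1+\beta p_1$, and $\partial u_k/\partial p_k=M(p_k,I_k)-c$, where

$$
M(x,y)=\frac1{(x+1)(x+y)}-\frac{\log(1+x/y)}{(x+1)^2}.
$$

Choose $c=M(\theta,1+\beta)$. Since $yM(x,y)\to(x+1)^{-2}$ as $y\to\infty$, we have

$$
\lim_{\beta\to\infty}\beta c=\frac1{(1+\theta)^2}<\frac1{4\theta}=\lim_{\beta\to\infty}\beta M(1,1+\beta\theta).
$$

Fix $\beta$ so large that $0<c<M(1,1+\beta\theta)$. At the vector $(\theta,1)$, FU 1 has zero marginal payoff, and FU 2 has positive marginal payoff at its upper limit. By (5) and (7), this vector is a NE. By symmetry, so is $(1,\theta)$.

Finally, for $y\ge1$,

$$
\frac{\partial M}{\partial y}(\theta,y)=\frac{\theta^2-y}{(\theta+1)^2\,y\,(\theta+y)^2}<0 .
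$$

Hence $M(\theta,I_k)\ge c$ for every feasible value $I_k\in[1,1+\beta]$. The marginal payoff at power $\theta$ is thus always nonnegative, so every BR is at least $\theta$. ∎
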